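# A Short Proof of the Minimax Guarantee for Action Robust Reinforcement Learning with Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

In action robust reinforcement learning, an adversary replaces each action of the agent with probability $\rho$. Liu, Zhou, Liu and Lai state that their algorithm ARRLC has regret $\mathcal O(\sqrt{SAH^3K}\,\iota+S^2AH^3\iota^2)$ and the corresponding sample complexity. We give a short proof of both bounds, in which one inequality for a potential function replaces the regret decomposition and the total variance analysis. The statement needs one correction: the term $12SH^2/N$ must be added to the bonus, where $N$ is the visit count. A correction is unavoidable, since we construct MDPs on which the algorithm as printed violates both bounds under every tie-breaking rule. With the added term, the theorem holds for all MDPs and all $\rho\in[0,1]$, with the original rates, logarithmic factors and confidence level.

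## 1 Introduction

A policy learned by reinforcement learning (RL) is not always executed as intended. The probabilistic action robust MDP of Tessler, Efroni and Mannor [2] models this by handing each decision to an adversary with probability $\rho$.

Liu, Zhou, Liu and Lai [1] proposed Action Robust Reinforcement Learning with Certificates (ARRLC) for the episodic version of this model. Their main result, Theorem 2 of [1], says that ARRLC is minimax optimal up to logarithmic factors. Its proof splits the regret into three martingales and a sum of bonuses. It then compares the empirical variances with the true variances of an auxiliary best-response value, and sums these using two more martingale bounds.

That proof also has a gap. Lemma 1 of [1] applies the empirical Bernstein inequality to the value function of the current policy, although this policy depends on the same samples.

This paper makes two contributions.

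- **A short proof.** We add a small multiple of $(H-\overline V)^2$ to the certificate width $\overline V-\underline V$. The square cancels the variance terms of the bonus within a single Bellman step, so only reciprocal visit counts remain to be summed. We need no auxiliary value function, no comparison of empirical with true variances, and no total variance lemma. The only result quoted without proof is the empirical Bernstein inequality for i.i.d. variables.
- **A necessary correction.** Our proof applies to ARRLC with $12SH^2/N$ added to its bonus. We show separately that the theorem is false for the printed bonus. The proof of the guarantee does not use this counterexample.

All statements about [1] refer to its arXiv text of July 2023.

## 2 Related work

**Action robust RL.** The model is from [2]. The episodic formulation, the algorithm and the target bounds are from [1]. We know of no other proof of these bounds for ARRLC.

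**Episodic RL.** Certificates are due to Dann et al. [3], and our Lemma 2 follows their method: concentrate around $V^*$ and treat $V^*-V^\pi$ separately. They point out that the policy depends on the data, and their bonus has a term of order $SH^2/N$. Changing between the empirical and true kernels at the cost of a factor $1+\mathcal O(1/H)$ goes back to Azar et al. [5].

The closest precedent for our potential is the analysis of Lee and Oh [6], for a single-agent algorithm without empirical variances. They separate variances from counts with a free parameter and absorb the variances into quadratic functions of the value. Zhang et al. [8] telescope squared values, and Ménard et al. [7] sum variances in the empirical MDP. We apply these ideas to the algorithm's own upper estimate and merge the square with the certificate width. The cancellation is then deterministic and does not even require optimism. Zamir et al. [9] recently removed the logarithms from the leading term of the expected regret in standard MDPs, which we do not attempt here.

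**Zero-sum Markov games.** Self-play with upper and lower estimates was analyzed in [13, 4]. The form of the ARRLC bonus is close to that of Nash-VI [4], whose lower-order term also contains a factor $S$.

## 3 Problem formulation

**Tabular MDPs.** There are $S$ states, $A$ actions and $K$ episodes of length $H$, each starting at $s_1$. Taking action $a$ in state $s$ at step $h$ produces a fresh independent draw of a reward and a next state. The reward lies in $[0,1]$ and has mean $R_h(s,a)$. The next state has law $P_h(\cdot|s,a)$.

**Action robust MDPs.** Fix $\rho\in[0,1]$. For a Markov policy $\pi$, the robust value $V_h^\pi(s)$ is the minimum, over Markov policies $\pi'$, of the expected reward of $(1-\rho)\pi+\rho\pi'$ from state $s$ at step $h$ onward. Set
$$V_h^*=\max_\pi V_h^\pi,\qquad Q_h^\pi=R_h+P_hV_{h+1}^\pi,\qquad Q_h^*=R_h+P_hV_{h+1}^*,$$
where $P_hf(s,a)=\sum_{s'}P_h(s'|s,a)f(s')$ and values at step $H+1$ are zero.

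**Additional notations.** For $\delta\in(0,1]$, let
$$\iota=\log(2SAHK/\delta),\qquad \ell=\iota+2S.$$
At the start of episode $k$, let $N$ be the number of visits to $(h,s,a)$, and put $n=\max\{N,1\}$. If $N>0$, let $\hat r$ and $\hat P$ be the empirical mean reward and transition law, and let $\hat\sigma(f)$ be the standard deviation of $f$ under $\hat P$. We display the indices $k,h,s,a$ only when needed. The symbol $\mathbb E_k$ denotes expectation given the history before episode $k$.

## 4 Existence of the optimal robust policy

We use the following part of Theorem 1 of [1]. Appendix A contains a proof.

**Theorem 1.** *Some deterministic policy attains $V_h^*(s)$ for all $h$ and $s$. Moreover,*
$$
\begin{aligned}
V_h^\pi(s)&=(1-\rho)\,\mathbb E_{a\sim\pi_h(\cdot|s)}Q_h^\pi(s,a)+\rho\min_aQ_h^\pi(s,a),\\
V_h^*(s)&=(1-\rho)\max_aQ_h^*(s,a)+\rho\min_aQ_h^*(s,a).
\end{aligned}
$$

## 5 Algorithm and main results

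### 5.1 Algorithm description

We write ARRLC with a parameter $\beta$ for the last term of its bonus. Episode $k$ has three parts.

1. **Plan.** Start from $\overline V_{H+1}=\underline V_{H+1}=0$, and write
$$G_h=\overline V_h-\underline V_h,\qquad M_h=(\overline V_h+\underline V_h)/2.$$
For $h=H,\dots,1$, unvisited pairs receive $\overline Q_h=H-h+1$ and $\underline Q_h=0$. Visited pairs receive
$$
\begin{aligned}
\theta&=\sqrt{\frac{2\iota}{n}}\left(\hat\sigma(M_{h+1})+\sqrt{\hat r}\right)+\frac{\hat PG_{h+1}}H+\frac\beta n,\\
\overline Q_h&=\min\{H-h+1,\ \hat r+\hat P\overline V_{h+1}+\theta\},\\
\underline Q_h&=\max\{0,\ \hat r+\hat P\underline V_{h+1}-\theta\}.
\end{aligned}
$$
Choose $\overline\pi_h(s)\in\arg\max_a\overline Q_h(s,a)$ and $\underline\pi_h(s)\in\arg\min_a\underline Q_h(s,a)$, and let $\widetilde\pi_h=(1-\rho)\overline\pi_h+\rho\underline\pi_h$. Define $\overline V_h(s)$ and $\underline V_h(s)$ as the averages of $\overline Q_h(s,\cdot)$ and $\underline Q_h(s,\cdot)$ under $\widetilde\pi_h(\cdot|s)$.

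2. **Certify.** Output $\overline\pi^k$ with the interval $[\underline V_1^k(s_1),\overline V_1^k(s_1)]$, whose width is $\epsilon_k=G_1^k(s_1)$.

3. **Sample.** Play $\widetilde\pi^k$ for one episode and update $N$, $\hat r$ and $\hat P$.

The returned policy $\pi^{out}$ is $\overline\pi^k$ for the first $k$ that minimizes $\epsilon_k$.

Algorithm 1 of [1] is the case $\beta=\beta_0$, and the corrected algorithm is the case $\beta=\beta_1$, where
$$\beta_0=\frac{(24H^2+7H+7)\iota}{3},\qquad \beta_1=\beta_0+12SH^2.$$

### 5.2 Theoretical guarantee

Let $\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\overline\pi^k}(s_1)\big)$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every MDP, $\rho\in[0,1]$ and $\delta\in(0,1]$, ARRLC with $\beta=\beta_1$ satisfies the following with probability at least $1-\delta$:*

- *$V_1^*(s_1)-V_1^{\pi^{out}}(s_1)\le\epsilon$ whenever $K\ge C\big(SAH^3\iota^2/\epsilon^2+S^2AH^3\iota^2/\epsilon\big)$;*
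- *$\mathrm{Regret}(K)\le C\big(\sqrt{SAH^3K}\,\iota+S^2AH^3\iota^2\big)$.*

These are the bounds stated in [1]. Up to logarithmic factors, their leading terms match the lower bounds for standard MDPs [10], which form the case $\rho=0$.

## 6 Proof outline

We state three lemmas and deduce Theorem 2 from them. Their complete proofs are in Appendix B.

### 6.1 Proof of monotonicity

Let $\mathcal E^Q$ be the event that, in every episode and at every visited $(h,s,a)$,
$$|\hat r+\hat PV_{h+1}^*-Q_h^*|\le\sqrt{\frac{2\iota}n}\left(\hat\sigma(V_{h+1}^*)+\sqrt{\hat r}\right)+\frac{3H(\iota+1)}n.\tag{1}$$
Let $\mathcal E^P$ be the event that, for the same indices,
$$|(\hat P-P)f|\le\frac{Pf}{3H}+\frac{3H^2\ell}n\qquad\text{for all }f\text{ with values in }[0,H].\tag{2}$$
Since (2) is uniform in $f$, it applies to functions that depend on the data. Let $\mathcal E^N$ be the event that
$$\sum_{k=1}^K\mathbb E_k\sum_{h=1}^H\frac1{n_h^k(s_h^k,a_h^k)}\le24SAH\iota.\tag{3}$$

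**Lemma 1.** *For either value of $\beta$, the event $\mathcal E^Q$ fails with probability at most $3\delta/8$, and $\mathcal E^P\cap\mathcal E^N$ fails with probability at most $2^{-S}\delta$.*

**Lemma 2.** *Let $\beta=\beta_1$. On $\mathcal E^Q\cap\mathcal E^P$, we have $\underline V_h^k\le V_h^{\overline\pi^k}\le V_h^*\le\overline V_h^k$ for all $k$ and $h$.*

### 6.2 Regret analysis

For $0<\lambda\le1/H$, define the potential
$$\Phi_h=G_h+\lambda(H-\overline V_h)^2,$$
and put $B=4\iota/\lambda+39H^2\ell$.

**Lemma 3.** *For either value of $\beta$, on $\mathcal E^P$ and in every episode,*
$$\Phi_h(s)\le\mathbb E_{a\sim\widetilde\pi_h(\cdot|s)}\left[e^{10/(3H)}P_h\Phi_{h+1}(s,a)+\frac B{n_h(s,a)}\right]\qquad\text{for all }h,s.$$

**Putting all together.** We have $\epsilon_k\le\Phi_1^k(s_1)$, $\Phi_{H+1}=\lambda H^2$ and $e^{10/3}<29$. Iterate Lemma 3 over $h$, sum over $k$, and apply (3). On $\mathcal E^P\cap\mathcal E^N$, this gives
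$$\sum_{k=1}^K\epsilon_k\le29\left(\lambda H^2K+24BSAH\iota\right).$$
Choose $\lambda=\min\{1/H,\ \iota\sqrt{SA/(HK)}\}$. Since $\ell\le4S\iota$, we obtain
$$\sum_{k=1}^K\epsilon_k=\mathcal O\left(\sqrt{SAH^3K}\,\iota+S^2AH^3\iota^2\right)\tag{4}$$
with an absolute constant.

By Lemma 1, all three events hold with probability at least $1-\delta$. By Lemma 2, the suboptimality of $\overline\pi^k$ is then at most $\epsilon_k$, so (4) bounds the regret. The suboptimality of $\pi^{out}$ is at most $\min_k\epsilon_k\le K^{-1}\sum_k\epsilon_k$, which is at most $\epsilon$ under the stated condition on $K$. This proves Theorem 2. $\square$

## 7 Necessity of a correction

The added term is used only in Lemma 2. Without it the certificates still shrink, by (4), but they can be wrong.

**Theorem 3.** *Fix $\delta\in(0,1)$. For all large integers $m$, there is an MDP with $H=3$, $S=\Theta(m^{41})$ and $A=m^3+3$ that has the following property. Run ARRLC with $\beta=\beta_0$, $\rho=m^{-21}$, $K=m^{110}$ and any tie-breaking rule. With probability tending to $1$ as $m\to\infty$,*
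$$\mathrm{Regret}(K)\ge m^{89}/26\qquad\text{and}\qquad V_1^*(s_1)-V_1^{\pi^{out}}(s_1)\ge\rho/25.$$

For these parameters, Theorem 2 of [1] asserts regret $\mathcal O(m^{85}\log^2m)$. It also asserts accuracy $\rho/30$ once $K$ exceeds a constant times $m^{106}\log^2m$. Both assertions therefore fail.

The construction leaves many states at which the agent prefers a bad action, but would switch to a good one after a single further visit. An action $b$ leads to a uniformly random such state. Sampling $b$ repairs the policy at precisely the states that are sampled. Thus $b$ looks harmless in the empirical model, and the simulated adversary stops trying it, while the policy remains bad at almost all of its true successors. Appendix C gives the proof.

## 8 Conclusion

After one lower-order term is added to its bonus, the regret and sample complexity bounds of ARRLC follow from two backward inductions. The first validates the certificates, and the second bounds their width through a potential. The printed bonus does not give these bounds uniformly over instances. Our counterexample uses a very large state space and a very small $\rho$, so it has no bearing on the experiments in [1].

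## Appendix A. Proof of Theorem 1

For fixed $\pi$, the adversary faces an ordinary finite-horizon MDP, and the first equation is its dynamic programming equation. Now define a sequence of functions backward by the second equation. The right side of the first equation is nondecreasing in $V_{h+1}^\pi$, and an average is at most a maximum. By backward induction, this sequence dominates every $V^\pi$, with equality for its greedy policy. It therefore equals $V^*$. $\square$

## Appendix B. Proofs for ARRLC

We begin with two deterministic facts. Since $\theta\ge0$, backward induction gives $0\le\underline V_h\le\overline V_h\le H-h+1$ and, at visited pairs,
$$0\le\underline Q_h\le\hat r+\hat P\underline V_{h+1}\le\hat r+\hat P\overline V_{h+1}\le\overline Q_h\le H-h+1.\tag{5}$$

Next, if $\underline V_{h+1}\le f\le\overline V_{h+1}$, then $(f-M_{h+1})^2\le HG_{h+1}/4$. The triangle inequality for $\hat\sigma$ and the AM–GM inequality give
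$$\sqrt{\frac{2\iota}n}\,\big|\hat\sigma(f)-\hat\sigma(M_{h+1})\big|\le\sqrt{\frac{\iota H\,\hat PG_{h+1}}{2n}}\le\frac{\hat PG_{h+1}}{2H}+\frac{H^2\iota}{4n}.\tag{6}$$

### B.1 Proof of Lemma 1

For each $(h,s,a)$, draw $K$ independent samples $(r_i,s_i')$ in advance, and reveal one at each visit.

**The event $\mathcal E^Q$.** For i.i.d. $Z_i\in[0,H]$, put $\Sigma_n=\min_c\sum_{i\le n}(Z_i-c)^2$. The empirical Bernstein inequality [11, Theorem 1] states that, for fixed $n$, with probability at least $1-3e^{-\iota}$,
$$\Big|\sum_{i\le n}(Z_i-\mathbb EZ_i)\Big|\le\sqrt{2\iota\Sigma_n}+3H\iota.$$
Apply this to $Z_i=r_i+V_{h+1}^*(s_i')$, for all $(h,s,a)$ and all $n\le K$ divisible by $4$. The total failure probability is at most $3\delta/8$. Since $\Sigma_n$ is nondecreasing, the bound extends to all $n\le K$ at an extra cost of $3H$.

The rewards have empirical variance at most $\hat r$, so $\sqrt{\Sigma_n/n}\le\sqrt{\hat r}+\hat\sigma(V_{h+1}^*)$. This gives (1).

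**The events $\mathcal E^P$ and $\mathcal E^N$.** Let $X_i\in[0,1]$ be a finite adapted sequence with conditional means $\mu_i$, and fix $|t|\le1$. The conditional mean of $e^{tX_i}$ is at most $1+(e^t-1)\mu_i\le e^{(t+t^2)\mu_i}$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$t\sum_i(X_i-\mu_i)\le t^2\sum_i\mu_i+\ell.\tag{7}$$

First take $X_i=\mathbf 1\{s_i'\in U\}$ for $i\le n$, and $t=\pm1/(3H)$. Use a union bound over $h,s,a,n$ and, as in [12], over all sets $U$ of states. Except with probability $2^Se^{-2S}\delta$,
$$|\hat P(U)-P(U)|\le\frac{P(U)}{3H}+\frac{3H\ell}{n}\qquad\text{for all }U.$$
Taking $U=\{f>v\}$ and integrating over $v\in[0,H]$ gives (2).

Second, take $X_k=H^{-1}\sum_h1/n_h^k(s_h^k,a_h^k)$ and $t=-1/2$. Successive visits to a fixed $(h,s,a)$ have $1/n=1,1,\frac12,\frac13,\dots$, so $\sum_kX_k\le SA(2+\iota)$. By (7) and $\iota\ge\log2$,
$$\sum_k\mu_k\le2\sum_kX_k+4\ell\le SA(12+6\iota)\le24SA\iota,$$
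which is (3). The two failure probabilities sum to at most $(2^S+\frac12)e^{-2S}\delta\le2^{-S}\delta$. $\square$

### B.2 Proof of Lemma 2

Fix an episode and write $\pi=\overline\pi^k$. The claim is trivial at step $H+1$. Assume it at step $h+1$, and omit the subscript $h+1$.

Consider a visited pair. The function $g=V^*-V^\pi$ satisfies $0\le g\le G$. Substitute $Pg=\hat Pg+(P-\hat P)g$ on the right of (2), and use $1-\frac1{3H}\ge\frac23$. This gives
$$(P-\hat P)g\le\xi:=\frac{\hat PG}{2H}+\frac{9H^2\ell}{2n}.$$
The corrected bonus satisfies
$$\beta_1\ge8H^2\iota+12SH^2\ge\tfrac14H^2\iota+3H(\iota+1)+\tfrac92H^2\ell.$$
Hence (1), together with (6) for $f=V^*$, gives $|\hat r+\hat PV^*-Q_h^*|\le\theta-\xi$. It follows that $Q_h^*\le\hat r+\hat P\overline V+\theta$, and
$$Q_h^\pi=Q_h^*-Pg\ge(\hat r+\hat PV^*-\theta+\xi)-(\hat Pg+\xi)\ge\hat r+\hat P\underline V-\theta.$$

Since $0\le Q_h^\pi\le Q_h^*\le H-h+1$, we get $\underline Q_h\le Q_h^\pi\le Q_h^*\le\overline Q_h$ at all pairs, visited or not. Theorem 1 now yields
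$$
\begin{aligned}
\overline V_h(s)&=(1-\rho)\max_a\overline Q_h(s,a)+\rho\,\overline Q_h(s,\underline\pi_h(s))\ge V_h^*(s),\\
\underline V_h(s)&=(1-\rho)\,\underline Q_h(s,\pi_h(s))+\rho\min_a\underline Q_h(s,a)\le V_h^\pi(s).\qquad\square
\end{aligned}
$$

### B.3 Proof of Lemma 3

Define $\Psi_h=\overline Q_h-\underline Q_h+\lambda(H-\overline Q_h)^2$. By convexity,
$$\Phi_h(s)\le\mathbb E_{a\sim\widetilde\pi_h(\cdot|s)}\Psi_h(s,a),$$
so it suffices to bound $\Psi_h$. Because $\lambda\le1/H$, we have $\Psi_h\le\overline Q_h+(H-\overline Q_h)=H$. Likewise $0\le\Phi_{h+1}\le H$. At an unvisited pair, the bound $\Psi_h\le H\le B$ is enough.

Consider a visited pair, and again omit the subscript $h+1$. Apply (6) with $f=\overline V$. Then apply $2x\sqrt{2\iota/n}\le\lambda x^2+2\iota/(\lambda n)$ with $x=\hat\sigma(\overline V)$ and with $x=\sqrt{\hat r}$. We obtain
$$\overline Q_h-\underline Q_h\le\hat PG+2\theta\le\Big(1+\frac3H\Big)\hat PG+\lambda\big(\hat\sigma(\overline V)^2+\hat r\big)+\frac{4\iota/\lambda+2\beta+H^2\iota/2}n.\tag{8}$$
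On the other hand, (5) and $H-\hat P\overline V\ge1\ge\hat r$ give
$$(H-\overline Q_h)^2\le(H-\hat P\overline V-\hat r)^2\le(H-\hat P\overline V)^2-\hat r=\hat P\big[(H-\overline V)^2\big]-\big(\hat\sigma(\overline V)^2+\hat r\big).\tag{9}$$

Add $\lambda$ times (9) to (8). The variance and reward terms cancel. Since $\beta\le13H^2\ell$, what remains is
$$\Psi_h\le\Big(1+\frac3H\Big)\hat P\Phi+\frac{4\iota/\lambda+27H^2\ell}n.$$
Finally, apply (2) to $f=\Phi$. Using $(1+\frac3H)(1+\frac1{3H})\le e^{10/(3H)}$ and $1+\frac3H\le4$, we conclude that $\Psi_h\le e^{10/(3H)}P\Phi+B/n$. $\square$

## Appendix C. Proof of Theorem 3

Throughout, $m\to\infty$ and $\beta=\beta_0=244\iota/3$. We use $\delta$ only through $\iota=\Theta(\log m)$, so dividing $\delta$ by a polynomial in $S$ does not affect the argument.

**Parameters.** Put $\phi_r(N)=\sqrt{2r\iota/N}+\beta/N$, with $\phi_r(0)=\infty$. Let
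$$q_0=\lceil10\beta\rceil,\qquad q_1=100q_0,\qquad u=\beta/q_0,\qquad\eta=\beta/(4q_1^2).$$
Then $u\le0.1$, $u\to0.1$ and $\eta=\Theta(1/\iota)$. Both $\rho$ and $\phi_1(m)$ are $o(\eta)$.

By continuity, there is $\gamma\in(0,u)$ with $\gamma+\phi_\gamma(q_1-\frac12)=u$. Since $\phi_{0.1}(999\beta)<0.0026$, we have $\gamma\ge0.097$ for large $m$.

**The MDP.** The states are $s_1$, $x$, $y_1,\dots,y_{m^3}$, a set $\mathcal W$ of size $m^{41}$, and a set $\mathcal Z$ of size $m^{15}$. All rewards are deterministic. Step 1 is as follows.

| Action at $s_1$ | Reward | Next state |
|---|---|---|
| $a_i$, for $i\le m^3$ | $1$ | $y_i$ |
| $b$ | $0$ | uniform on $\{y_i\}$ |
| $a_+$ | $r_+=\frac19+\frac43(u+\eta)$ | uniform on $\mathcal W$ |
| $a_-$ | $0.05$ | $x$ |

At step 2, every action pays $0$ at $x$ and $1$ on $\mathcal W$. At each $y_i$, one *bad* action pays $0$ and the remaining *good* actions pay $\gamma$. Every transition from step 2 is uniform on $\mathcal Z$. At step 3, every action pays $1/2$. Unspecified rewards and transitions are arbitrary.

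**Indices and quotas.** The *index* of an action at $y_i$ with reward $r$ and count $N$ is $r+\phi_r(N)$. Its *quota* is $q_0$ if it is bad and $q_1$ if it is good. Call $y_i$ *ready* if all its actions have reached their quotas. The definitions give three facts.

- **(I1)** An action below its quota has index at least $u+2\eta$. Any other action has index at most $u$.
- **(I2)** At their quotas, the bad action has index $u$ and the good actions have index at most $u-2\eta$.
- **(I3)** At count $q_0+1$, the index of the bad action is at least $2\eta$ below that of a good action at its quota.

For (I1) and (I2), the change in $\beta/N$ alone supplies the margin. For (I3), the bad index is $u(1-\frac1{q_0+1})$. The good index is at least $u(1-\frac1{2q_1})$, because $N$ times the index increases with $N$.

**A likely event.** Let $T_1=m^7$ and $T_2=m^{20}$. We regard each move as made by the agent, following $\overline\pi$, with probability $1-\rho$, and otherwise by the adversary, following $\underline\pi$. With probability $1-o(1)$, all of the following hold.

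- In the first $T_2$ episodes, the adversary never moves and no state of $\mathcal W$ is visited twice.
- In the first $T_1$ episodes, no state of $\mathcal Z$ is visited twice.
- The first $m$ successors drawn in advance for $(s_1,b)$ are distinct.
- In the first $T_2$ episodes, every state of $\mathcal Z$ is visited at least $mA$ times.

The first three statements fail with probability $\mathcal O(1/m)$ by union bounds. The last follows from a Chernoff bound, since each count is binomial with mean $m^5$. We work on this event.

**The estimates at steps 2 and 3.** On $\mathcal Z$, we always have $\overline Q_3+\underline Q_3=1$, so $M_3=1/2$. Thus a visited pair at step 2 with reward $r$ has
$$\overline Q_2=\min\{2,\ r+\tfrac12+\tfrac56D+\phi_r(N)\},\qquad\underline Q_2=\max\{0,\ r+\tfrac12-\tfrac56D-\phi_r(N)\},\tag{10}$$
where $D=\hat PG_3\in[0,1]$. For $k\le T_1$, all estimates on $\mathcal Z$ are clipped, so $D=1$.

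On $\mathcal Z$, the agent strictly prefers an action with count below $m$ to one with count at least $m$. All counts there therefore reach $m$ by episode $T_2$. Hence $D\le2\phi_{1/2}(m)=o(\eta)$ for $k>T_2$.

**Episodes $k\le T_2$.** We omit the argument $s_1$ at step 1. Put
$$\tau=r_++\tfrac83=1+\tfrac43\left(\tfrac43+u+\eta\right)\in(2.9,\,2.92).$$
On $\mathcal W$ we have $\overline V_2=2$ and $\underline V_2=0$, so
$$\overline Q_1(a_+)=\min\{3,\ \tau+\phi_{r_+}(N)\}\ge\tau.$$
For $b$ and $a_-$, we have $\overline Q_1\le0.05+\frac83+\mathcal O(\sqrt{\iota/N}+\iota/N)$. Each of these two actions is therefore played only $\mathcal O(\iota)$ times in this period.

If $y_i$ is ready, then $a_i$ has been played at least $A-\mathcal O(\iota)\ge m$ times. By (I1) and (10), $G_2(y_i)\le\overline V_2(y_i)\le\frac43+u$. Thus
$$\overline Q_1(a_i)\le1+\tfrac43\left(\tfrac43+u\right)+\phi_1(m)<\tau,$$
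and $a_i$ is not played.

Suppose that $k\le T_1$ and $y_i$ is not ready. By (I1) and (10), a visit to $y_i$ plays an action below its quota. Also $\underline V_2(y_i)=0$ and $\overline V_2(y_i)\ge(1-\rho)(\frac43+u+2\eta)$, so $\overline Q_1(a_i)\ge\tau+\eta$. This exceeds $\overline Q_1(a_+)$ once $a_+$ has been played $m$ times.

Consequently, while $k\le T_1$ and some $y_i$ is not ready, all but $m+\mathcal O(\iota)$ episodes fill one unit of a quota. The quotas total $\mathcal O(m^6\iota)=o(T_1)$, so every $y_i$ is ready by episode $T_1$. After episode $T_2$, each $y_i$ not reached through $b$ has all its counts *exactly* at their quotas.

**Episodes $k>T_2$.** By (I1) and (10), all upper and lower estimates at the states $y_i$ lie in $[0.39,0.61]$. Hence
$$1.3\le\underline Q_1(a_i)\le\overline Q_1(a_i)\le1.7.$$
By (5) and (10), $\overline Q_1(a_+)\ge r_++\frac32>1.7$ and $\underline Q_1(a_-)\le0.55$. Neither player ever chooses an action $a_i$ again.

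Consider a state $y_i$ whose counts are exactly at their quotas. The agent chooses the bad action there, by (I2). So does the adversary, because the lower estimates are $\frac12-u-o(1)$ for the bad action and at least $\frac12+2\gamma-u-o(1)$ for the good ones. After exactly one further visit, the agent chooses a good action, by (I3). The state then satisfies $0.59\le\underline V_2(y_i)\le\overline V_2(y_i)\le0.61$, and so
$$\underline V_2(y_i)-G_2(y_i)/3>0.58.\tag{11}$$

Suppose the count of $b$ equals $m$. Its sampled successors are distinct, and all but $\mathcal O(\iota)$ of them were sampled after episode $T_2$ and so satisfy (11). Therefore
$$\underline Q_1(b)\ge0.58-o(1)>\underline Q_1(a_-),\qquad\overline Q_1(b)\le0.7<\overline Q_1(a_+).$$
Neither player chooses $b$, so its count never exceeds $m$.

**The regret.** In every episode $k>T_2$, at least $m^3-m$ of the states $y_i$ remain exactly at their quotas. At these states $V_2^{\overline\pi^k}=1/2$, so $Q_1^{\overline\pi^k}(b)\le\frac12+o(1)$. In contrast, $\min_aQ_1^*(a)=Q_1^*(a_-)=0.55$. Theorem 1 gives
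$$V_1^*(s_1)-V_1^{\overline\pi^k}(s_1)\ge\rho\,(0.05-o(1))\ge\rho/25.\tag{12}$$
Summing over $k>T_2$ proves the regret claim.

**The returned policy.** For $k\le T_2$, every action at $s_1$ has $\overline Q_1-\underline Q_1\ge\min\{3,\beta/n\}\ge1/T_2$. Thus $\epsilon_k\ge m^{-20}$ in these episodes.

The bound (4) also holds for $\beta=\beta_0$, with probability at least $1-2^{-S}$. It gives $\min_k\epsilon_k=\mathcal O(m^{-25}\iota^2)$. Hence $\pi^{out}$ comes from an episode after $T_2$, and (12) applies to it. $\square$
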